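# Minimax matching noise for imputation under a nonparametric regression model with independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small the matching noise of an imputation procedure can be when $Z=m(X)+\epsilon$, with $\epsilon$ independent of $X$. Noise is measured by the total variation distance between the entire imputed file of $n_A$ records and a genuine sample. Suppose that $X$ has a density bounded above and below on $[0,1]^d$, that $m$ lies in a Hölder ball of order $s$, and that the error has mean zero and bounded variance and Fisher information. With $n_B$ donors and $n_A\le\kappa n_B$ for a fixed $\kappa<1$, the minimax noise has exact order $\min\{1,\sqrt{n_A}\,n_B^{-\gamma}\}$, where $\gamma=s/d$ for $s\le1$ and $\gamma=1/d+(s-1)/(2s+d)$ for $s>1$. It is attained by adding to a regression fit the residual of a matched donor. For files of proportional sizes, the noise can vanish uniformly over this class if and only if $s>\max\{d/2,d^2/4\}$. The upper bound extends to rougher error densities, and is proved optimal for them in a stated range.

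*Key words:* statistical matching, local residual draws, local polynomial estimator, total variation, minimax rate.

## 1 Introduction

Consider a random pair $(X,Z)$ with law $P$ on $\mathbb R^d\times\mathbb R$, and two independent i.i.d. samples from $P$: a recipient file $A$ of size $n_A$ and a donor file $B$ of size $n=n_B$. The data are

$$
(X_1^A,\dots,X_{n_A}^A),\qquad \big((X_1^B,Z_1^B),\dots,(X_n^B,Z_n^B)\big). \tag{1}
$$

An imputation procedure is any measurable rule that turns (1), together with independent random numbers, into values $\widetilde Z_1,\dots,\widetilde Z_{n_A}$. We define its matching noise as

$$
N(P)=d_{TV}\Big(\text{law of }(X_a^A,\widetilde Z_a)_{a\le n_A},\ P^{n_A}\Big), \tag{2}
$$

where $d_{TV}$ is the largest difference between the probabilities of an event. Thus $N(P)$ bounds the change in level, power or coverage of every analysis that treats the completed file $A$, on its own, as genuine. It also dominates the marginal and the average conditional Kolmogorov–Smirnov distances between the laws of $\widetilde Z_a$ and $Z$.

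Conti, Marella and Scanu [6] studied the procedure that adds a randomly drawn residual to a regression estimate. For a consistent estimator and a continuous error distribution, they showed that the empirical distribution function of the residuals is uniformly consistent. They concluded that an imputed value is asymptotically noise-free. Similar conclusions for nearest neighbour methods are in [13]. These results concern one record and give no rate.

Later work is quantitative in several respects. Root-$n$ theory for the residual distribution function is in [4] and [15]. For one record produced by nearest neighbour resampling, Sen et al. [19] report a total variation bound of order $n^{-1/d}$. Rates for kNN random hot deck in maximum mean discrepancy are in [16]. The bias of matching estimators of a given expectation, and its correction, are studied in [1], [2], [11], [12] and [20]. The criterion (2) is close to Le Cam's deficiency, as is the sample amplification problem [5]. For normal errors, random design regression is asymptotically equivalent to white noise on periodic Sobolev classes of order $s>d/2$ [17]; non-normal errors in dimension one are treated in [8]. To our knowledge, the best possible order of (2) in the regression model has not been determined, even for $n_A=1$.

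Here we determine it. Assume independent centred errors with bounded variance and Fisher information, a design density bounded above and below on $[0,1]^d$, and $m$ in a Hölder ball of order $s$. Then, for $n_A\le\kappa n$ with $\kappa<1$,

$$
\inf_{\text{procedures}}\ \sup_P N(P)\asymp\min\{1,\sqrt{n_A}\,n^{-\gamma}\},\qquad
\gamma=\begin{cases}\dfrac sd,& s\le1,\\[2mm] \dfrac1d+\dfrac{s-1}{2s+d},& s>1.\end{cases} \tag{3}
$$

For example, take one record with $d=1$ and $s=2$, the usual setting for the local linear estimator. The optimal order is $n^{-6/5}$. The worst-case noise is at least of order $n^{-1}$ for distance hot deck, and at least of order $n^{-2/5}$ for the split-sample version of the procedure in [6].

The optimal procedure combines known ideas. Borrowing the residual of a similar donor is the local residual draw of Schenker and Taylor [18]. Using each donor at most once is constrained matching [7]. The regression adjustment is that of bias-corrected matching [2], [12], where products of matching distances and errors in estimated derivatives also occur. Our contribution is the rate (3), and above all the lower bound over all procedures.

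Section 2 describes the model and the procedures. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 compares the procedures and states the limits of the results.

## 2 Imputation procedures based on residuals

### 2.1 The model

Throughout the paper,

$$
Z=m(X)+\epsilon,\qquad \epsilon\ \text{independent of } X,\ \text{with density } g. \tag{4}
$$

In [6] only the first two conditional moments of $\epsilon$ are required to be constant. However, a randomly drawn residual is independent of the recipient's covariate. Independence is therefore needed there too, if the joint law of $(X,Z)$ is to be reproduced.

Write $H_g(t)=\|\sqrt{g(\cdot-t)}-\sqrt g\|_2$. For $s>0$, $0<\beta\le1$ and $L\ge2$, let $\mathcal P=\mathcal P(s,\beta,L)$ be the set of laws (4) satisfying the following conditions.

* **(A1)** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
* **(A2)** With $\ell=\lceil s\rceil-1$, the partial derivatives of $m$ of orders $0,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder with exponent $s-\ell$ and constant $L$.
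* **(A3)** $E\epsilon=0$, $E\epsilon^2\le L$, and $H_g(t)\le L|t|^\beta$ for all $t$.

For $\beta=1$, the last condition says that the Fisher information for location is at most $4L^2$. Since $H_g^2(t)\le\|g(\cdot-t)-g\|_1$, the value $\beta=1/2$ allows densities of bounded variation, such as the uniform and the centred exponential.

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d,s,\beta,L,\kappa$. We use two standard facts about the Hellinger distance $\|\sqrt{f_1}-\sqrt{f_2}\|_2$: it dominates $d_{TV}$, and its square is subadditive over product measures.

### 2.2 Matched residuals

Fix $\kappa\in(0,1)$ and let $n_A\le\kappa n$. Let $B_1$ consist of the first $n_1=\lfloor(1-\kappa)n/2\rfloor$ records of $B$, and $B_2$ of the remaining $n_2\ge(1+\kappa)n/2$ records. The *matched residual* procedure has three steps.

1. Compute an estimator $\widehat m$ from $B_1$, and the residuals $\widehat\epsilon_b=Z_b^B-\widehat m(X_b^B)$ for $b\in B_2$.
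2. Using the covariates only, find an injective map $a\mapsto b(a)\in B_2$ minimizing $\sum_a|X_a^A-X_{b(a)}^B|^2$.
3. Impute
$$
\widetilde Z_a=\widehat m(X_a^A)+\widehat\epsilon_{b(a)},\qquad a=1,\dots,n_A. \tag{5}
$$

With $\widehat m=0$ this is constrained distance hot deck on $B_2$. If $b(a)$ is instead drawn uniformly from $B_2$, we obtain the split-sample version of the procedure in [6], which we call the *random residual* procedure.

### 2.3 Local polynomial estimator

For $s\le1$ we take $\widehat m=0$. For $s>1$ put

$$
h=1/\lceil n^{1/(2s+d)}\rceil. \tag{6}
$$

For each grid point $y\in\{0,h,\dots,1\}^d$ let $I_y=\{x\in[0,1]^d:|x-y|_\infty\le h\}$. Let $u(x)=(x^\nu)_{|\nu|\le\ell}$ be the vector of monomials, let $u_y(x)=u((x-y)/h)$, and set

$$
G_y=\frac1{n_1h^d}\sum_{b\in B_1:\,X_b^B\in I_y}u_y(X_b^B)\,u_y(X_b^B)^\top .
$$

Let $2\lambda_0>0$ be the smallest eigenvalue of $L^{-1}\int_{[0,1]^d}uu^\top$. If $G_y\succeq\lambda_0 I$, let $\widehat p_y$ be the least squares polynomial of degree $\ell$ fitted to the records of $B_1$ in $I_y$. Otherwise let $\widehat p_y=0$. The estimator is

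$$
\widehat m(x)=\sum_y\psi_y(x)\,\widehat p_y(x),\qquad \psi_y(x)=\prod_{j=1}^d\big(1-|x_j-y_j|/h\big)_+ . \tag{7}
$$

The weights $\psi_y$ sum to one on the cube. The procedure uses neither $g$ nor $\beta$.

## 3 Evaluation of the matching noise for matched residuals

By (4) and (5),

$$
\widetilde Z_a=m(X_a^A)+\epsilon_{b(a)}+\Delta_a,\qquad
\Delta_a=(\widehat m-m)(X_a^A)-(\widehat m-m)(X_{b(a)}^B). \tag{8}
$$

The estimation error enters only through its increment between two neighbouring points. Our first result does not use (A1)–(A3).

**Proposition 1** *Under (4), for any estimator computed from $B_1$, the matched residual procedure satisfies*

$$
N(P)^2\le\sum_{a=1}^{n_A}E\,H_g^2(\Delta_a). \tag{9}
$$

*In particular, $N(P)\to0$ if $n_A$ is fixed, $X$ has a density, and $\widehat m(X_1^A)-m(X_1^A)\to0$ in probability.*

**Proof** Condition on $B_1$ and on all covariates. The $\Delta_a$ are then fixed. The $\epsilon_{b(a)}$ are i.i.d. with density $g$, because $b(\cdot)$ is injective. So the imputed values are independent with densities $g(\cdot-m(X_a^A)-\Delta_a)$, while the genuine values are independent with densities $g(\cdot-m(X_a^A))$. Their conditional total variation distance is at most $(\sum_aH_g^2(\Delta_a))^{1/2}$. Taking expectations and using Jensen's inequality gives (9).

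For the second claim, $b(a)$ is one of the $n_A$ nearest neighbours of $X_a^A$ in $B_2$, since otherwise a nearer donor would be free. Stone's lemma [9, Lemma 6.3] states that $\sum_{j\le k}Ef(X_{(j)})\le C_d\,k\,Ef(X)$ for $f\ge0$. Here $X_{(j)}$ is the $j$th nearest neighbour of $X$ in an independent sample from the same law, and ties have probability zero. Apply it conditionally on $B_1$ with $f=\min\{1,|\widehat m-m|\}$. It follows that $\Delta_a\to0$ in probability. Since $H_g$ is bounded and $H_g(t)\to0$ as $t\to0$, the right side of (9) tends to zero. ∎

To obtain a rate, we bound the matching distances and the increments of $\widehat m-m$. The first bound uses the multiscale pairing familiar from optimal matching [3].

**Proposition 2** *Under (A1), if $n_A\le\kappa n$, then*
$$E\sum_a|X_a^A-X_{b(a)}^B|^2\le Cn_An^{-2/d}.$$

**Proof** It suffices to exhibit one assignment with this cost. Choose $k_0$ with $2^{k_0d}\le n<2^{(k_0+1)d}$. For $k=k_0,\dots,0$ in turn, pair free recipients with free donors inside each dyadic cube of side $2^{-k}$, until one kind runs out.

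After level $k$, a cube $Q$ of that level contains $(A_Q-B_Q)_+$ free recipients, where $A_Q$ and $B_Q$ count its points from $A$ and $B_2$. None remain after level $0$. Put $p_Q=\Pr(X\in Q)$ and let $A'\sim\mathrm{Bin}(n_A-1,p_Q)$ be independent of $B_Q$. Then

$$
E(A_Q-B_Q)_+\le E\big[A_Q1_{\{A_Q>B_Q\}}\big]=n_Ap_Q\Pr(A'\ge B_Q)\le n_Ap_Q\,e^{-p_Q(\sqrt{n_2}-\sqrt{n_A})^2}.
$$

The last step is Markov's inequality for $(n_2/n_A)^{(A'-B_Q)/2}$. Hence the expected number of free recipients after level $k$ is at most $n_A\exp(-cn2^{-kd})$. A pair formed at level $k$ costs at most $d\,4^{-k}$. The expected total cost is therefore at most

$$
d\,n_A\Big[4^{-k_0}+\sum_{k=1}^{k_0}4^{-(k-1)}\exp\big(-c2^{(k_0-k)d}\big)\Big]\le Cn_A4^{-k_0}\le Cn_An^{-2/d}.\qquad∎
$$

**Proposition 3** *Let $s>1$ and $P\in\mathcal P$. For $n\ge C$ and all $x,x'\in[0,1]^d$, the estimator (7) satisfies*

$$
E\big[(\widehat m-m)(x)-(\widehat m-m)(x')\big]^2\le Ch^{2s-2}|x-x'|^2 .
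$$

**Proof** Each $I_y$ contains a cube of side $h$ with a vertex at $y$, so $EG_y\succeq2\lambda_0I$. The entries of $G_y$ have variance at most $C/(nh^d)\le Ch^{2s}$. By Chebyshev's inequality, the condition $G_y\succeq\lambda_0I$ fails with probability at most $Ch^{2s}$.

Write the Taylor polynomial of $m$ at $y$ as $\xi^\top u_y$, and write $\widehat p_y=\widehat\xi^\top u_y$. Then $|\xi|\le C$. On $I_y$ the Taylor remainder $r_y$ satisfies $|r_y|+h|\nabla r_y|\le Ch^s$. When $G_y\succeq\lambda_0I$,

$$
\widehat\xi-\xi=G_y^{-1}\frac1{n_1h^d}\sum_{b\in B_1:\,X_b^B\in I_y}u_y(X_b^B)\{r_y(X_b^B)+\epsilon_b\}.
$$

The factor after $G_y^{-1}$ has second moment at most $C\{h^{2s}+1/(nh^d)\}$. Including the event on which $\widehat\xi=0$, we get $E|\widehat\xi-\xi|^2\le Ch^{2s}$. Consequently,

$$
E|(\widehat p_y-m)(x)|^2+h^2E|\nabla(\widehat p_y-m)(x)|^2\le Ch^{2s},\qquad x\in I_y .
$$

Now $\widehat m-m=\sum_y\psi_y(\widehat p_y-m)$. Each $\psi_y$ is Lipschitz with constant $C/h$, and each point lies in at most $3^d$ windows. Along the segment from $x'$ to $x$, the directional derivative of $\widehat m-m$ therefore has second moment at most $Ch^{2s-2}$, except at finitely many points. Integrate along the segment and apply the Cauchy–Schwarz inequality. ∎

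**Theorem 1** *Let $s>0$, $0<\beta\le1$ and $0<\kappa<1$, and let $\gamma$ be as in (3). For $1\le n_A\le\kappa n$ and $n\ge C$, the matched residual procedure with the estimator of Section 2.3 satisfies*

$$
\sup_{P\in\mathcal P}N(P)\le C\min\{1,\sqrt{n_A}\,n^{-\beta\gamma}\}.
$$

**Proof** Let $s>1$. The file $B_1$ is independent of the matched covariates, so Propositions 2 and 3 give

$$
\frac1{n_A}\sum_aE\Delta_a^2\le Ch^{2s-2}n^{-2/d}\le Cn^{-2\gamma}.
$$

For $s\le1$ we have $|\Delta_a|\le L|X_a^A-X_{b(a)}^B|^s$. Proposition 2 and Jensen's inequality again give the bound $Cn^{-2\gamma}$. In both cases (9), (A3) and Jensen's inequality yield $N(P)^2\le L^2n_A(Cn^{-2\gamma})^\beta$. Also $N(P)\le1$. ∎

## 4 A lower bound for the matching noise of arbitrary procedures

We put a small, rapid oscillation on a normal error density. Genuine values of $Z$ display this oscillation with phase $\omega m(X)$. We show that the donor file says too little about that phase for any procedure to reproduce it. We then build a bounded test that accumulates the resulting defect over the whole file.

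### 4.1 A family of alternatives

Let $X$ be uniform on $[0,1]^d$ and let $\varphi$ be the standard normal density. For $\omega\ge3$ put

$$
\alpha=\tfrac12\omega^{-\beta},\qquad g_\omega(z)=\varphi(z)\,\frac{1+\alpha\cos\omega z}{1+\alpha e^{-\omega^2/2}} .
$$

This density is symmetric, with variance at most $3/2$. We have $H_\varphi^2(t)=2(1-e^{-t^2/8})\le t^2/4$. Writing $\sqrt{g_\omega}$ as $\sqrt\varphi$ times a bounded factor, we obtain for $|t|\le1$

$$
H_{g_\omega}(t)\le\sqrt{3/2}\,|t|/2+\alpha\min\{2,\omega|t|\}\le2|t|^\beta .
$$

Since $H_{g_\omega}\le\sqrt2$ always, (A3) holds. Direct integration gives

$$
\bar\alpha:=Ee^{i\omega\epsilon}=\frac{e^{-\omega^2/2}+\alpha(1+e^{-2\omega^2})/2}{1+\alpha e^{-\omega^2/2}}\in[\alpha/4,\alpha]. \tag{10}
$$

For an integer $1/h$, to be chosen below, divide the cube into $J=h^{-d}$ cells of side $h$, with centres $y_k$. The *core* of a cell is the concentric cube of side $h/2$. Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Put $v(u)=\chi(u)(1,u)\in\mathbb R^{d+1}$ and

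$$
m_\theta(x)=\tau\sum_{k=1}^J\theta_k\cdot v\Big(\frac{x-y_k}h\Big),\qquad \tau=c_0h^s,\qquad\theta_k\in\Theta=[-1,1]^{d+1}.
$$

Derivatives of $m_\theta$ of order $j\le\ell+1$ are $O(c_0h^{s-j})$. So (A2) holds for a small $c_0=c_0(d,s)\le1$.

Let the $\theta_k$ be i.i.d. with a prior law $\Pi$. The likelihood of $B$ factorizes over cells, so the $\theta_k$ remain independent given $B$. Define

$$
\zeta(x)=\big|E[e^{i\omega m_\theta(x)}\mid B]\big| .
$$

### 4.2 What the donor file reveals about the phase

**Proposition 4** *Suppose that $s\le1$ or $\beta\ge d/(d+2)$, and let $\delta>0$. For all large $n$, one can choose $h,\omega,\Pi$ so that $n^c\le J\le Cn$, $\ cn^\gamma\le\omega\le Cn^\gamma$, and*

$$
E\zeta(x)\le\delta\alpha\quad\text{for every } x \text{ in a core}. \tag{11}
$$

*Here the constants may also depend on $\delta$.*

**Proof** Let $x$ lie in the core of cell $k$, and put $v_0=v((x-y_k)/h)$. The first coordinate of $v_0$ equals one. Replace each donor record outside cell $k$ by a blank symbol; this does not change the posterior of $\theta_k$. Let $P_\vartheta$ be the law of one such censored record when $\theta_k=\vartheta$. By Bayes' formula,

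$$
E\zeta(x)=\Big\|\int e^{i\omega\tau\,\vartheta\cdot v_0}P_\vartheta^n\,\Pi(d\vartheta)\Big\|_1, \tag{12}
$$

where $\|\cdot\|_1$ is the $L^1$ norm of the density. Below, $K\ge1$ is a constant chosen last.

*Case $s\le1$.* Let $\Pi$ be uniform on $\{0,e_1\}$, where $e_1=(1,0,\dots,0)$, and let $\omega=\pi/\tau$. For this prior and frequency, whatever $s$ and $h$ are, (12) gives

$$
E\zeta(x)=d_{TV}(P_0^n,P_{e_1}^n)\le2\tau^\beta\sqrt{nh^d}. \tag{13}
$$

Take $h=1/\lceil(Kn)^{1/d}\rceil$. Then $\omega\asymp n^{s/d}$, and (13) is at most $4\pi K^{-1/2}\alpha$. A large $K$ gives (11).

*Case $s>1$.* Let $\Pi$ have a fixed smooth density $\rho$, compactly supported in the interior of $\Theta$. Take $h$ as in (6) and put

$$
D=nh^d,\qquad \Omega=(KD)^{1/d},\qquad\omega=\Omega/\tau .
$$

Then $D\asymp n^{2s/(2s+d)}$ and $\omega\asymp n^\gamma$. We have $\tau\le D^{-1/2}$, and hence $\omega\ge D^{(d+2)/(2d)}$. The assumption on $\beta$ now gives

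$$
D\tau^2\le1,\qquad D\alpha^2\le1. \tag{14}
$$

In the rest of this proof, constants do not depend on $K$.

Let $P_*$ be the law of a censored record when $Z$ is standard normal and independent of $X$. The Cauchy–Schwarz inequality in (12) yields

$$
(E\zeta(x))^2\le\iint e^{i\Omega(\vartheta-\vartheta')\cdot v_0}\,\Gamma^n\,\rho(\vartheta)\rho(\vartheta')\,d\vartheta\,d\vartheta',
\qquad \Gamma=\int\frac{dP_\vartheta}{dP_*}\frac{dP_{\vartheta'}}{dP_*}\,dP_* . \tag{15}
$$

To compute $\Gamma$, use $\varphi(z-t)\varphi(z-t')/\varphi(z)=e^{tt'}\varphi(z-t-t')$. Sinusoids of frequency $\omega$ or $2\omega$ integrate against a unit-variance normal density to $O(e^{-\omega^2/2})$. So, for bounded $t,t'$,

$$
\int\frac{g_\omega(z-t)g_\omega(z-t')}{\varphi(z)}\,dz=e^{tt'}\Big\{1+\frac{\alpha^2}2\cos\omega(t-t')\Big\}+O(e^{-\omega^2/2}).
$$

Let $V=\pm v(U)$, with $U$ uniform on $[-1/2,1/2]^d$ and an independent fair sign. Put $q(V)=\tau^2(\vartheta\cdot V)(\vartheta'\cdot V)$. Then $\Gamma=\Gamma_0+\Gamma_1+O(e^{-\omega^2/2})$, where

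$$
\Gamma_0=1+h^dE\big[e^{q(V)}-1\big],\qquad
\Gamma_1=\frac{h^d\alpha^2}2E\big[e^{q(V)}e^{-i\Omega(\vartheta-\vartheta')\cdot V}\big].
$$

By (14), $\Gamma_1=O(1/n)$. Likewise $\Gamma_0-1$ and each of its derivatives in $\vartheta$ are $O(1/n)$. In particular, $\Gamma^n=(\Gamma_0+\Gamma_1)^n+O(ne^{-\omega^2/2})$.

Let $V_1,V_2,\dots$ be independent copies of $V$, and let $\Sigma_r=V_1+\dots+V_r$. By the binomial formula, the right side of (15) equals, up to $O(ne^{-\omega^2/2})$,

$$
\sum_{r=0}^n\binom nr\Big(\frac{h^d\alpha^2}2\Big)^rE\iint e^{i\Omega(\vartheta-\vartheta')\cdot(v_0-\Sigma_r)}
\Big[\Gamma_0^{\,n-r}e^{\sum_{j\le r}q(V_j)}\rho(\vartheta)\rho(\vartheta')\Big]d\vartheta\,d\vartheta' .
$$

Fix an integer $p>d$, depending only on $d$ and $s$, so large that $\Omega^{-p}\le n^{-4}$ for large $n$. The function in square brackets is smooth and compactly supported. Its derivatives in $\vartheta$ up to order $p$ are bounded by $C^{r+1}$. Integrating by parts $p$ times in $\vartheta$, we obtain

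$$
(E\zeta(x))^2\le\sum_{r=0}^n\frac{C^{r+1}(D\alpha^2)^r}{r!}\,E\big(1+\Omega|v_0-\Sigma_r|\big)^{-p}+O(ne^{-\omega^2/2}). \tag{16}
$$

The term $r=0$ is $O(n^{-4})$, because $|v_0|\ge1$. For $r\ge1$ we claim that

$$
\Pr(|v_0-\Sigma_r|\le t)\le Cr^{d+1}t^d,\qquad t>0. \tag{17}
$$

It suffices to consider $t\le1/2$. On the event in (17), the first coordinate of $\Sigma_r$ is at least $1/2$, so $\chi(U_j)\ge1/(2r)$ for some $j$. Fix $j$, all the signs and all the other $U$'s. The event then confines $v(U_j)$ to a ball of radius $t$. Let $u,u'$ be two values of $U_j$ meeting both conditions. The identity

$$
\chi(u)(u-u')=\{\chi(u)u-\chi(u')u'\}+\{\chi(u')-\chi(u)\}u'
$$

shows that $|u-u'|\le Crt$. These values thus form a set of volume at most $C(rt)^d$. Summing over $j$ proves (17).

Since $p>d$, (17) implies $E(1+\Omega|v_0-\Sigma_r|)^{-p}\le Cr^{d+1}\Omega^{-d}$. Insert this in (16) and use $D\alpha^2\le1$:

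$$
(E\zeta(x))^2\le CD\alpha^2\Omega^{-d}+O(n^{-4})=C\alpha^2/K+O(n^{-4}).
$$

As $\gamma<3/2$, we have $n^{-4}=o(\alpha^2)$ for each fixed $K$. A large $K$ gives (11). ∎

### 4.3 From one record to the whole file

Imputed values may depend on each other arbitrarily, so a bound for one record does not simply tensorize. We use instead the posterior independence of the cells. The product below is the one used by McLeish [14] for central limit theorems. The stopping argument is of the type due to Hoffmann-Jørgensen [10].

**Proposition 5** *Let $T_1,\dots,T_J$ be independent, with values in $[-1,1]$. Put $S=\sum_kT_k^2$ and $W=\prod_k(1+iT_k)$. Then*

$$
\big|E\big[\operatorname{Im}W\,1_{\{S\le1\}}\big]\big|\le4\sum_k|ET_k|+10\Pr(S>1).
$$

**Proof** Let $q=\Pr(S>1)$. Since $|W|\le e^{S/2}$ and $e^{1/2}<10/6$, we may assume $q\le1/6$. When the partial sums of $S$ first exceed one, they are at most two. Independence therefore gives $\Pr(S>x+2)\le q\Pr(S>x)$ for $x\ge0$, and so $\Pr(S>2j-1)\le q^j$. It follows that

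$$
E\big[|W|1_{\{S>1\}}\big]\le\sum_{j\ge1}e^{j+1/2}q^j\le9q,\qquad |EW|\le e^{1/2}+9q\le4 .
$$

Finally, $EW=\prod_k(1+iET_k)$ has argument $\sum_k\arctan ET_k$. Hence $|\operatorname{Im}EW|\le4\sum_k|ET_k|$, and the claim follows. ∎

**Theorem 2** *Suppose that $s\le1$ or $\beta\ge d/(d+2)$. For $n\ge C$ and every $n_A\ge1$, every imputation procedure satisfies*

$$
\sup_{P\in\mathcal P}N(P)\ge c\min\{1,\sqrt{n_A}\,n^{-\beta\gamma}\}.
$$

*This remains true if the procedure is given $g$ and the law of $X$.*

**Proof** Apply Proposition 4 with $\delta=2^{-d-6}$. For each $n$, all the alternatives share the same $g$ and the same law of $X$, which accounts for the last assertion. Let $\eta$ be the supremum of the noise over these alternatives.

We examine only the first $n'=\min\{n_A,\lfloor\alpha^{-2}\rfloor\}$ records. Put $\mu=\alpha\sqrt{n'}$. Then

$$
1\ge\mu\ge c\min\{1,\sqrt{n_A}\,n^{-\beta\gamma}\}\ge cn^{-3/2}. \tag{18}
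$$

Since $J\ge n^c$, there is a constant $r_0\ge16$ with $J(e\log^2n/J)^{r_0}\le n^{-4}$ for large $n$. Put $t_0=r_0^{-1/2}\le1/4$. For a file $F=(x_a,z_a)_{a\le n'}$ and $\vartheta\in\Theta$, define

$$
T_k(\vartheta)=\frac{t_0}{\sqrt{n'}}\sum_{a:\ x_a\in\text{core }k}\cos\Big(\omega\Big\{z_a-\tau\,\vartheta\cdot v\Big(\frac{x_a-y_k}h\Big)\Big\}\Big).
$$

Form $S$ and $W$ from $T_k=T_k(\theta_k)$ as in Proposition 5. Let $R$ be the event $\max_k\sup_\vartheta|T_k(\vartheta)|\le1$, which depends on $F$ alone. Our test function is

$$
\Psi(\theta,F)=\operatorname{Im}W\ 1_{\{S\le1\}}\,1_R,\qquad|\Psi|\le e^{1/2}<2 .
$$

Write $\Pr,E$ when $F$ is genuine and $\widetilde\Pr,\widetilde E$ when it is imputed. The two laws of $(\theta,F)$ are within $\eta$ in total variation. Hence

$$
|E\Psi-\widetilde E\Psi|\le4\eta. \tag{19}
$$

*Step 1: truncation is negligible for a genuine file.* Let $M_k$ be the number of the $n'$ recipients in core $k$, and put

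$$
\mu_k=t_0M_k\bar\alpha/\sqrt{n'},\qquad\sigma_k^2=t_0^2M_k/n' .
$$

Then $\sum_k\mu_k\le1/4$ and $\sum_k\sigma_k^2\le1/16$. Given $\theta$ and the covariates, different cells are independent. By (10), the conditional mean of $T_k(\vartheta)$ is at most $\mu_k$ in absolute value, and equals $\mu_k$ at $\vartheta=\theta_k$. By Hoeffding's lemma, the centred variable is sub-Gaussian with variance parameter $\sigma_k^2$.

Let $M=\max\{r_0,n'/\log^2n\}$. The binomial Chernoff bound gives

$$
\Pr(\max_kM_k>M)\le J\{en'/(JM)\}^M\le n^{-4}.
$$

Condition on $\theta$ and on covariates with $\max_kM_k\le M$. If $M=r_0$, then
$$\sum_k\sup_\vartheta T_k(\vartheta)^2\le t_0^2\sum_kM_k^2/n'\le1,$$
so both $R$ and $S\le1$ hold.

Otherwise $\sigma_k^2\le1/(16\lambda)$, where $\lambda=\log^2n$. For each $k$ and $\vartheta$, the probability that $|T_k(\vartheta)|>1/2$ is then at most $2e^{-\lambda/2}$. The Lipschitz constant of $T_k(\cdot)$ is at most $C\omega\sqrt{n'}\le n^C$. A union bound over the cells and over a net of $\Theta$ of polynomial size shows that $R$ fails with probability at most $n^Ce^{-\lambda/2}$.

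Moreover, the sub-Gaussian bound gives
$$Ee^{\lambda(T_k-\mu_k)^2}\le(1-2\lambda\sigma_k^2)^{-1/2}\le e^{2\lambda\sigma_k^2}.$$
Thus $\sum_k(T_k-\mu_k)^2\le1/4$ outside an event of probability $e^{-\lambda/8}$, and in that case $\sqrt S\le3/4$. Altogether, for large $n$,

$$
\Pr(R^c\cup\{S>1\})\le2n^{-4}. \tag{20}
$$

*Step 2: the mean for a genuine file.* Given $\theta$ and the covariates, $W$ has mean $\prod_k(1+i\mu_k)$. This number has modulus at least one, and its argument lies between $(\pi/4)\sum_k\mu_k$ and $1/4$. Its imaginary part is therefore at least $\frac12\sum_k\mu_k$. The cores have total volume $2^{-d}$, so (10) gives $E\operatorname{Im}W\ge2^{-d-3}t_0\mu$.

The conditional mean of $|W|^2$ is at most $\prod_k(1+\sigma_k^2+\mu_k^2)\le2$. By (20) and the Cauchy–Schwarz inequality,

$$
E\Psi\ge2^{-d-3}t_0\mu-2n^{-2}. \tag{21}
$$

*Step 3: the mean for an imputed file.* Let $\mathcal G$ be generated by $B$, all recipient covariates, and the random numbers of the procedure. Given $\mathcal G$, the file $F$ is fixed, and the $\theta_k$ are independent with their posterior laws given $B$. Since $\cos\omega(z-m)=\operatorname{Re}(e^{-i\omega z}e^{i\omega m})$,

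$$
\big|\widetilde E[T_k\mid\mathcal G]\big|\le\frac{t_0}{\sqrt{n'}}\sum_{a\le n':\ X_a^A\in\text{core }k}\zeta(X_a^A),
$$

whatever values were imputed. The recipient covariates are independent of $B$. By (11), the sum of these bounds over $k$ has expectation at most $\delta t_0\mu$.

The event $R$ belongs to $\mathcal G$, and on it Proposition 5 applies conditionally on $\mathcal G$. By (20), $\widetilde\Pr(S>1)\le\eta+2n^{-4}$. Therefore

$$
|\widetilde E\Psi|\le4\delta t_0\mu+10\eta+20n^{-4}. \tag{22}
$$

Combining (19), (21) and (22) gives $14\eta\ge2^{-d-4}t_0\mu-22n^{-2}$. By (18) the last term is $o(\mu)$, and the theorem follows. ∎

The condition $\beta\ge d/(d+2)$ always holds for $\beta=1$. Theorems 1 and 2 thus prove (3) for every $s$ and $d$.

**Corollary 1** *Let $\beta=1$ and $1\le n_A\le\kappa n$, with $0<\kappa<1$ fixed. Procedures with $\sup_{\mathcal P}N(P)\to0$ exist if and only if $n_A=o(n^{2\gamma})$. For $n_A=\lfloor\kappa n\rfloor$, they exist if and only if*

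$$
s>\max\{d/2,\ d^2/4\}.
$$

**Proof** The first claim follows from (3). For $n_A=\lfloor\kappa n\rfloor$, the condition becomes $\gamma>1/2$. If $s\le1$, this means $s>d/2$, which forces $d=1$. If $s>1$, then $\gamma=s(d+2)/\{d(2s+d)\}$, which exceeds $1/2$ exactly when $s>d^2/4$. Together these give the stated threshold. ∎

For $d\ge3$ this threshold is strictly above the value $d/2$ known from asymptotic equivalence with normal errors [17].

## 5 A comparison of the procedures

For $s>1$, the exponent $\gamma$ exceeds both $1/d$ and $s/(2s+d)$. The next result shows that distance hot deck and random residuals each lose a power of $n$.

**Proposition 6** *Let $\beta=1$, $s>1$, $n_A=1$ and $n\ge C$.*

*(a) Distance hot deck has $\sup_{\mathcal P}N(P)\ge cn^{-1/d}$.*

*(b) The random residual procedure of Section 2.2 has $\sup_{\mathcal P}N(P)\ge cn^{-s/(2s+d)}$, whatever estimator is computed from $B_1$.*

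**Proof** Take $X$ uniform and $g=g_\omega$. For both procedures, $\widetilde Z_1-m(X_1^A)=\epsilon'+\Delta$, where $\epsilon'$ has density $g$ and is independent of $\Delta$. The test function $\cos\omega(z-m(x))$ and (10) give

$$
2N(P)\ge\bar\alpha\,E(1-\cos\omega\Delta),\qquad\bar\alpha\ge1/(8\omega). \tag{23}
$$

(a) Take $m(x)=x_1$ and $\omega=n^{1/d}$. With probability at least $c$, the ball of radius $1/\omega$ about $X_1^A$ contains exactly one donor, and its first coordinate differs from that of $X_1^A$ by at least $1/(2\omega)$. On this event $1/2\le|\omega\Delta|\le1$. Now apply (23).

(b) Use the two-point prior of (13), with $h=1/\lceil(16n)^{1/(2s+d)}\rceil$ and $\omega=\pi/\tau\asymp n^{s/(2s+d)}$. Then $E\zeta(x)\le1/2$ on the cores. Condition on $B$, $X_1^A$ and the random numbers of the procedure. If $X_1^A$ lies in a core and the donor lies in another cell, posterior independence bounds the modulus of the conditional mean of $e^{i\omega\Delta}$ by $\zeta(X_1^A)$. The prior average of $E(1-\cos\omega\Delta)$ is therefore at least $2^{-d-1}-1/J$. Again apply (23). ∎

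The results have the following limits.

* For $s>1$ and $\beta<d/(d+2)$, Theorem 1 holds but we have not proved it optimal. In the bivariate setting of [6], this leaves open only $\beta<1/3$.
* Theorem 2 is a worst-case statement, and its least favourable error density changes with $n$. Smaller classes, such as that of normal errors, may admit faster rates.
* The estimator (7) is tuned with knowledge of $s$ and $L$, and Theorem 1 does not cover $n_A/n\to1$.

In conclusion, under (4) and (A1)–(A3) with bounded Fisher information and $n_A\le\kappa n$, the residual should come from a nearby donor used only once. With the estimator of Section 2.3, this choice attains the smallest possible order of worst-case matching noise, both for a single record and for the whole file.
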